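# Average Testing in Every Two-Player Game and the Optimal Block Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under *average testing*, a player repeats her block of $k$ actions as long as it pays more than her past average plus a margin $\varepsilon$, and otherwise draws a new block. Arieli and Babichenko proved that, with long blocks, this rule leads to nearly efficient and individually rational average payoffs in generic two-player games. We prove this for every two-player game, with the rule unchanged and with an exponentially small probability of error. The accuracy is $\varepsilon+O(1/k)$ as soon as $k\ge 10/\sigma$, where $\sigma$ is the smallest stake in a matching-pennies subgame. Both the threshold and the term $1/k$ are optimal up to constants, so no block length works for all games. For every block length, however, the only possible failure is that the average settles near the pure maxmin payoffs.

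## 1 Introduction

Two players who repeat a game, each seeing only her own payoffs, may end up with average payoffs that both could improve. Arieli and Babichenko [1] asked whether a simple adaptive procedure can prevent this in every two-player game. They introduced average testing and showed that it succeeds when distinct action profiles have distinct payoffs and no three payoff vectors are collinear.

This assumption excludes many standard models. Examples are bargaining games in which all disagreements give the same outcome, and games in which the players split a fixed surplus in three or more ways. The assumption also matters quantitatively. The block length in [1] is at least $8/(\alpha\delta)$, where $\delta$ is the smallest payoff gap and $\alpha$ is the smallest angle formed by three payoff vectors. This bound blows up near the excluded games, so they cannot be reached by approximation. We therefore ask: *Does average testing, left as it is, reach the efficient boundary in every two-player game, and how long must its blocks be?*

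We show that it does, and that ties and angles play no role. The only obstacle is a matching-pennies subgame with small stakes. Blocks of length $10/\sigma\le 5/\delta$ overcome it, and blocks of length $1/(20\sigma)$ need not. This rules out the universal block length sought in [1, Section 4, Remark 3], even within the generic class. We also find what a game-independent block length does guarantee: the average ends near the efficient boundary or near one specific point, the pair of pure maxmin payoffs.

Aspiration rules have been linked to efficiency in $2\times2$ games by Karandikar, Mookherjee, Ray and Vega-Redondo [5] and by Cho and Matsui [3]. Chasparis, Arapostathis and Shamma [2] treat coordination games.

A second line of work designs rules with moods and rare experiments for any number of players. Pradelski and Young [10] select efficient pure equilibria. Marden, Young and Pao [7] make the welfare-maximizing profiles stochastically stable, and Menon and Baras [8] obtain convergence as the experiments die out. Ramakrishnan and Ramaiyan [11] optimize functions of the average payoffs. These results require an interdependence condition on the game. In [6, 9], explicit messages replace that condition. Our results concern two players only, but they need neither a condition on the game nor messages, and they include individual rationality.

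Section 2 states the results. Section 3 presents the two propositions on which they rest, and Section 4 contains remarks. The proofs are in Section 5.

## 2 Formal Treatment

Let $G$ be a two-player game with finite action sets $A^1,A^2$ and payoff function $U=(U^1,U^2):A=A^1\times A^2\to[0,1]^2$. For vectors, $\ge$ and $\gg$ denote weak and strict inequality in both coordinates. A scalar added to, or compared with, a vector applies to both coordinates.

Let $F$ be the convex hull of $U(A)$, and let $v^i=\max_{a^i}\min_{a^{-i}}U^i(a)$. For $r\ge0$ put

$$PIR(r)=\{x\in F:\ x\ge v-r,\ \text{and no } y\in F \text{ satisfies } y\gg x+r\}.$$

These are the $r$-Pareto efficient and $r$-individually rational payoffs. The sets are compact. As $r\downarrow0$ they decrease to $PIR=PIR(0)$, the set of weakly efficient, purely individually rational payoffs.

A *block* of player $i$ is an element of $S^i=(A^i)^k$. For $s\in S=S^1\times S^2$, let $u(s)$ be the average of $U$ over the $k$ positions of $s$. Time is counted in blocks. If $s_1,s_2,\dots$ are played, the average payoffs and the aspiration levels are

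$$x_n=\frac1n\sum_{t\le n}u(s_t),\qquad z_n=x_n+\varepsilon,$$

where $0<\varepsilon\le1$.

**Definition 1** ([1]). Player $i$ is *satisfied* at time $n$ if $u^i(s_n)>z_n^i$. Under $AT(k,\varepsilon)$, a satisfied player repeats her block at time $n+1$. An unsatisfied player draws a block uniformly and independently. The first blocks are drawn uniformly.

Throughout, both players use $AT(k,\varepsilon)$.

**Definition 2.** Actions $a,a'\in A^1$ and $b,b'\in A^2$ form a *pennies subgame* if player 1 strictly prefers each of $(a',b),(a,b')$ to each of $(a,b),(a',b')$, and player 2 has the reverse strict preferences. The *stake* of player $i$ in it is

$$\sigma^i=|U^i(a',b)+U^i(a,b')-U^i(a,b)-U^i(a',b')|.$$

Let $\sigma(G)>0$ be the minimum of $\max(\sigma^1,\sigma^2)$ over all pennies subgames, with $\sigma(G)=\infty$ if there is none.

Our main result is the following.

**Theorem 3.** *Let $G$ be any two-player game and let $k\ge10/\sigma(G)$. There are $C,c>0$, depending only on $|A|$, $k$ and $\varepsilon$, such that for all $n$*

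$$\mathbb P\big(x_n\notin PIR(\varepsilon+12/k)\big)\le Ce^{-cn}.$$

*In particular, almost surely $x_n\in PIR(\varepsilon+12/k)$ from some time on.*

Thus $AT(k,\varepsilon/3)$ leads to $PIR(\varepsilon)$ in every game once $k\ge k_0=\max\{18/\varepsilon,\,10/\sigma(G)\}$. The next theorem places no condition on $k$.

**Theorem 4.** *Let $G$ be any two-player game, let $k\ge1$, and put $r=\varepsilon+25/k$. Almost surely, either $x_n\in PIR(r)$ for all large $n$, or $\|x_n-v\|_\infty\le r$ for all large $n$.*

The second alternative does occur, and Theorem 3 is sharp up to constants.

**Theorem 5.**

(a) *For every $k\ge1$ and $\varepsilon\le1/100$ there is a $3\times3$ game with $k=1/(20\sigma(G))$ in which, with positive probability, $x_n\notin PIR(2/5)$ for all large $n$. The same failure occurs in all sufficiently close games, and hence in generic games.*

(b) *There is a $3\times3$ game with $\sigma(G)=\infty$ such that, for every odd $k$ and every $\varepsilon\le1/(200k)$, with positive probability $x_n\notin PIR\big(\varepsilon+\frac1{20k}\big)$ for all $n$.*

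So the blocks must grow if one version of the procedure is to serve all games. Letting them grow also gives exact efficiency. Given a schedule $0=t_1<t_2<\cdots$, let the players use $AT(j^2,1/j)$ in rounds $t_j+1,\dots,t_{j+1}$ of $G$. Averages are always taken over all past rounds.

**Corollary 6.** *There is one schedule such that, in every two-player game, the distance from the average payoff to $PIR$ tends to zero almost surely.*

## 3 Informal Sketch of the Proof

We follow the two-part plan of [1]. We first freeze the aspiration levels and ask where play can get stuck. We then let the aspiration levels move.

### 3.1 The Choice of $k_0$

**Definition 7.** For $\theta\in\mathbb R^2$, a *$\theta$-move* leads from $s\in S$ to any $s'\in S$ in which every player with $u^i(s)>\theta^i$ keeps her block. The point $\theta$ is *terminal* if $\theta\ge v$ and there is a profile from which no finite sequence of $\theta$-moves, including the empty one, leads to a profile $s$ with $u(s)\gg\theta$.

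Terminal points that are far from efficient come from the *loops* of [1]. These are closed sets of profiles in which exactly one player is satisfied at a time. Instead of excluding loops, we locate them.

**Proposition 8.** *Let $\theta$ be terminal, and suppose that $y\gg\theta+10/k$ for some $y\in F$. Then $\sigma(G)<10/k$ and $\theta\ll v+10/k$.*

The idea is as follows. A loop contains a pennies subgame, and we reserve about $4/\sigma$ positions of the block for this subgame. By permuting one player's actions in these positions, we can change her total payoff by at least 2. A permutation does not affect whether her block is trapped. This gives enough slack to rewrite the remaining positions one at a time while staying trapped. We rewrite them until both players are satisfied, which is a contradiction. The argument uses no angles.

### 3.2 The Convergence

Call $n$ a *search time* if some player is unsatisfied at $n$. Randomness enters only after search times. Hence a continuation of play that is possible under the rule, and contains at most $D$ search times, has probability at least $|S|^{-D}$.

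**Lemma 9.** *For every integer $d\ge0$ there is an integer $D\ge1$, depending only on $d,\varepsilon,|S|$, with the following property. Suppose that $v\le\theta\le1+\varepsilon$ and $z_n\ge\theta-d/n$. Then there is a possible continuation up to a time $m\ge n$, with at most $D$ search times in $[n,m)$, such that $z_m\ge\theta'-D/m$ for some terminal $\theta'\ge\theta$.*

A long search offers many opportunities to use this lemma, so long searches away from the terminal points are exponentially unlikely. Outside search times, both averages rise. The next proposition makes this precise. An *upper set* contains, with each point, all larger points. A *lower set* is defined analogously.

**Proposition 10.** *Let $W$ be an upper set and $B$ a lower set such that $W\cup B$ contains all terminal points, and let $0<\eta\le1$. Start the process at time $N$ from any $(x_N,s_N)\in F\times S$, and put*

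$$b=\max_i\,(v^i-z_N^i)^+,\qquad N'=\lceil Ne^{b/\varepsilon+\eta}\rceil.$$

*With probability at least $1-Ce^{-cN}$, where $C,c>0$ depend only on $|S|,\varepsilon,\eta$, both of the following hold.*

(i) *$z_n\ge v-\eta$ for all $n\ge N'$.*

(ii) *If $N'\le l<m$, and $z_t\notin B$ and $z_t+\eta\notin W$ for all $t\in(l,m]$, then*

$$z_m\ge z_l+\varepsilon\log(m/l)-\eta.$$

## 4 Remarks

1. **The size of $k_0$.** If $\delta$ is the smallest nonzero difference between two payoffs of the same player, then $\sigma(G)\ge2\delta$. So $5/\delta$ replaces the term $8/(\alpha\delta)$ of [1]; our constant in front of $1/\varepsilon$ is larger than theirs. If distinct payoff vectors are at Euclidean distance at least $\varepsilon$, then $\sigma^1+\sigma^2\ge2\varepsilon$ in every pennies subgame. Blocks of length $O(1/\varepsilon)$ then suffice. Corollary 16 of [1] needs $8/\varepsilon^2$ and a condition on angles.

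2. **Potential games.** A pennies subgame is a cycle of strict improvements. In ordinal potential games, Theorem 3 therefore holds for every $k$.

3. **Distance and domination.** The theorem of [1] is phrased in terms of distance to $PIR$. By compactness, every neighborhood of $PIR$ contains $PIR(r)$ for some $r>0$. So in every game Theorem 3 gives convergence to any prescribed neighborhood, for all small $\varepsilon$ and large $k$. In this formulation the margin has to depend on the game, even a generic one. Indeed, a player whose payoffs all lie within the margin of one another randomizes forever, and in a coordination game this can keep her opponent far from the efficient payoff.

4. **More players.** We make no claim for three or more players. Section 4 of [1] describes a three-player game in which average testing fails.

## 5 The Formal Proof

### 5.1 Proof of Proposition 8

Since $\theta\ge0$ and $y\le1$, we have $k\ge11$. Moving $y$ in the direction $(1,1)$ to the boundary of $F$, we may assume that

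$$y=(1-\lambda)U(e)+\lambda U(e'),\qquad e,e'\in A,\quad\lambda\in[0,1].$$

Put $f=U^1-\theta^1$ and $g=U^2-\theta^2$ on $A$. For $s\in S$, let $f(s)$ and $g(s)$ be the *sums* over the $k$ positions. Changing one position changes each sum by at most 1. Rounding $\lambda k$ to the nearest integer gives a profile, made of $e$ and $e'$, with $f>0$ and $g>0$.

Steps 1, 2 and 4 below adapt Lemmas 17–19 of [1].

**Step 1: trapped blocks.** Let $L$ be the set of profiles from which no profile with $f>0$ and $g>0$ can be reached by $\theta$-moves. It is nonempty, closed under $\theta$-moves, and invariant under permutations of the positions. No $s\in L$ has both $f(s)\le0$ and $g(s)\le0$, since every profile is reachable from such an $s$. Define

$$E^1=\{s^1:\{s^1\}\times S^2\subseteq L\},\qquad E^2=\{s^2:S^1\times\{s^2\}\subseteq L\}.$$

Each $E^i$ is invariant under permutations of the positions. For every $s\in L$, and in particular whenever $s^1\in E^1$ or $s^2\in E^2$,

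$$
\begin{aligned}
f(s)>0&\ \Longrightarrow\ g(s)\le0\text{ and }s^1\in E^1,\\
f(s)\le0&\ \Longrightarrow\ g(s)>0\text{ and }s^2\in E^2.
\end{aligned}\tag{1}
$$

By the definition of $v$, every $a\in A^1$ has a reply $b$ with $f(a,b)\le v^1-\theta^1\le0$. Likewise, every $b\in A^2$ has a reply $a$ with $g(a,b)\le v^2-\theta^2\le0$. By (1), one of $E^1,E^2$ is nonempty. Using these replies position by position shows that the other is nonempty too.

**Step 2: constant blocks.** Write $a^k$ for the constant block, and let $A_0^i=\{a\in A^i:a^k\in E^i\}$. For any blocks $s^1=(a_1,\dots,a_k)$ and $s^2=(b_1,\dots,b_k)$,

$$\sum_t f\big(s^1,(b_t)^k\big)=\sum_t f\big((a_t)^k,s^2\big),\tag{2}$$

because both sides equal $\sum_{t,t'}f(a_t,b_{t'})$. Take $s^1\in E^1$ and $s^2\in E^2$. If both sets $A_0^i$ were empty, (1) would make the left side positive and the right side nonpositive. So one of them is nonempty. By (1), the replies of Step 1 lead from $A_0^1$ into $A_0^2$ and from $A_0^2$ into $A_0^1$. Hence both are nonempty.

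**Step 3: a pennies subgame.** Call $a,a'\in A_0^1$ and $b,b'\in A_0^2$ a *checkerboard* if

$$f(a,b)\le0,\quad f(a',b')\le0,\quad f(a',b)>0,\quad f(a,b')>0.$$

By (1), $g$ is positive on the first two cells and nonpositive on the last two. So a checkerboard is a pennies subgame, and the notion is symmetric between the players up to relabeling.

Choose $a\in A_0^1$ for which $P(a)=\{b\in A_0^2:f(a,b)>0\}$ has the most elements. Choose $b\in A_0^2$ with $f(a,b)\le v^1-\theta^1$, and then $a'\in A_0^1$ with $g(a',b)\le0$. Then $b\in P(a')\setminus P(a)$, so by maximality there is $b'\in P(a)\setminus P(a')$. This gives a checkerboard with $\sigma^1>\theta^1-v^1$. Symmetrically, some checkerboard has $\sigma^2>\theta^2-v^2$.

It therefore suffices to prove that *both stakes in every checkerboard are less than $10/k$*. By symmetry, suppose for contradiction that $a,a',b,b'$ is a checkerboard with $\sigma^1\ge10/k$.

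**Step 4: $\{a,a'\}^k\subseteq E^1$ and $\{b,b'\}^k\subseteq E^2$.** Suppose that $s^1\in\{a,a'\}^k\setminus E^1$ and $s^2\in\{b,b'\}^k\setminus E^2$. By (1), the left side of (2) is nonpositive and the right side is positive. So at least one of the two inclusions holds.

Every block in $\{b,b'\}^k$ has a reply in $\{a,a'\}^k$ with $f\le0$. Every block in $\{a,a'\}^k$ has a reply in $\{b,b'\}^k$ with $f>0$. By (1), each inclusion therefore implies the other.

**Step 5: rewriting a profile.** Put

$$m=\lceil2/\sigma^1\rceil,\qquad\Delta=m\sigma^1,\qquad\ell=k-2m.$$

Since $\sigma^1\le2$, we have $2\le\Delta<4$. Since $m\le\lceil k/5\rceil\le(k+4)/5$ and $k\ge11$, we have $\ell\ge(3k-8)/5\ge9k/20$.

For a word $w\in A^\ell$, let $[w]=([w]^1,[w]^2)$ be the profile consisting of $m$ copies of $(a,b)$, then $m$ copies of $(a',b')$, then $w$. Put $h(w)=f([w])$.

Exchange the first two groups of positions in player 1's block alone. They become copies of $(a',b)$ and $(a,b')$, so $f$ rises by exactly $\Delta$. In particular, the first $2m$ positions contribute an amount in $(-\Delta,0]$ to $h(w)$. The exchange does not affect membership in $E^1$. Hence (1) gives

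$$[w]^1\in E^1\text{ and }h(w)\le0\ \Longrightarrow\ [w]^2\in E^2,\tag{3}$$

$$[w]^2\in E^2\text{ and }h(w)>-\Delta\ \Longrightarrow\ [w]^1\in E^1.\tag{4}$$

Call $w$ *balanced* if $-\Delta<h(w)\le0$, and *inner* if $[w]\in E^1\times E^2$. We show in three parts that every balanced word is inner.

*Some balanced word is inner.* By Step 4, all words in the letters $(a,b)$ and $(a',b)$ are inner. We have $h((a,b)^\ell)\le0$ and $h((a',b)^\ell)>-\Delta$. Pass from the first word to the second one letter at a time. Each step changes $h$ by at most 1, so we meet a balanced word.

*If $w,w'$ are balanced and differ in one letter, and $w$ is inner, then $w'$ is inner.* There are two cases.

- If $h(w)>-1$, first change only player 1's action in that letter. The resulting word has $h>-2\ge-\Delta$, so (4) gives $[w']^1\in E^1$. Then (3), applied to $w'$, gives $[w']^2\in E^2$.
- If $h(w)\le-1$, first change only player 2's action. The resulting word has $h\le0$, so (3) gives $[w']^2\in E^2$. Then (4), applied to $w'$, gives $[w']^1\in E^1$.

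*Any two balanced words are joined by one-letter changes through balanced words.* We use the familiar greedy reordering of bounded summands. Each letter that remains to be changed carries an increment of $h$ in $[-1,1]$. While both positive and negative increments remain, use a negative one if $h>-1$ and a positive one otherwise. This keeps $h$ in $(-\Delta,0]$. After that, $h$ moves monotonically to its final value, which lies in the same interval.

**Step 6: the contradiction.** Label $e,e'$ so that $g(e)\ge g(e')$. Then $g(e)>0$. Start from the word $(a,b)^\ell$ and replace its letters by $e$, one at a time. Then replace $j$ letters by $e'$, one at a time, where $j$ is the integer nearest to $\lambda\ell$. The sums of $f$ and of $g$ over the final word both exceed

$$\frac{10\ell}{k}-\frac12\ge4.$$

Every word $w$ in this sequence has $g([w])>0$. In the first part of the sequence, every position has $g>0$. In the second part, $g([w])$ is nonincreasing and ends positive.

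On the other hand, $h$ starts nonpositive and ends above $4-\Delta>0$. So there are consecutive words with $h(w)\le0<h(w')$. Then $h(w)>-1$, so $w$ is balanced and hence inner. Changing only player 1's action and applying (4), as in Step 5, gives $[w']^1\in E^1$. Thus $[w']\in L$, although $f([w'])>0$ and $g([w'])>0$. This is a contradiction. $\square$

### 5.2 The Proof of Convergence

Two devices below come from the proofs of Lemmas 10–13 of [1]: an unsatisfied player may draw her maxmin action, and she may redraw her current block.

**Proof of Lemma 9.** Call $t(\theta^i-z_t^i)$ the *deficit* of player $i$ at time $t$. From $t$ to $t+1$ it changes by $\theta^i-\varepsilon-u^i(s_{t+1})\le1$.

If $\theta$ is terminal, take $m=n$. Otherwise, fewer than $|S|$ $\theta$-moves lead from $s_n$ to a profile $s^*$ with $u(s^*)\gg\theta$. We carry out these moves as follows.

Suppose that the current profile is $s$ and that both deficits are at most the integer $d'\ge0$. Repeat $s$ for $\lceil d'/\varepsilon\rceil$ periods, which is always possible. If $u^i(s)\le\theta^i$, the quantity $t(u^i(s)-z_t^i)$ starts at most $d'$ and falls by exactly $\varepsilon$ with each repetition. At the end, every such player is unsatisfied, so the next $\theta$-move is possible. The whole move takes $\lceil d'/\varepsilon\rceil+1$ periods and leaves both deficits at most

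$$\varphi(d')=d'+\lceil d'/\varepsilon\rceil+1.$$

On reaching $s^*$, stay there until some player $i$ is unsatisfied. This takes finitely many periods, uses no search times, and does not increase the deficits. Now raise $\theta^i$ to $u^i(s^*)$. The new deficit of player $i$ is nonpositive. The number of profiles with $u\gg\theta$ has fallen, since $s^*$ is no longer one of them.

After at most $|S|$ such rounds, $\theta$ is terminal. Let $D$ be the result of applying $\varphi$ to $d$ a total of $|S|^2$ times. It bounds both the final deficits and the number of search times. $\square$

**Proof of Proposition 10.** Constants in this proof depend only on $|S|,\varepsilon,\eta$. By enlarging $C$, we may assume that $N$ exceeds any given constant.

We have $x_t-x_{t-1}=(u(s_t)-x_t)/(t-1)$. Coordinate $i$ of this vector exceeds $\varepsilon/(t-1)$ if $i$ is satisfied at $t$, and it is always at least $-1/(t-1)$. Hence, if $i$ is unsatisfied at $J$ times in $(l,m]$, then

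$$z_m^i-z_l^i\ge\varepsilon\log(m/l)-2J/l.\tag{5}$$

*Spells below the maxmin level.* A *spell* of player $i$ is a maximal interval of times $t\ge N$ with $z_t^i<v^i$. Its *cost* $\xi$ is the number of times in it at which she is unsatisfied. After each such time, she draws her constant maxmin block with probability at least $1/|S|$. She then stays satisfied until the spell ends. So, with $q=1-1/|S|$ and conditionally on the history at the start of the spell,

$$\mathbb P(\xi>j)\le q^j.\tag{6}$$

Put $\kappa=\varepsilon\eta/64$. Let $\Omega$ be the event that, for every $t\ge N$, each spell starting at $t$ has cost at most $\kappa t$. Its complement has probability at most $2\sum_{t\ge N}q^{\lfloor\kappa t\rfloor}$, which is exponentially small in $N$.

Work on $\Omega$. If $t$ lies in a spell starting at $N$, then (5) gives $\varepsilon\log(t/N)<b+2\kappa$, so $t<N'$.

If $t$ lies in a spell of cost $\xi$ starting at $l+1>N$, then $z_l^i\ge v^i$ and

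$$0>z_t^i-v^i\ge\varepsilon\log(t/l)-2\xi/l.$$

Since $\xi\le2\kappa l$, this forces $t<2l$. Using $\log(t/l)\ge(t-l)/(2l)$, we find that for such a spell

$$\text{its length is at most }4\xi/\varepsilon,\quad\text{and}\quad z_t^i\ge v^i-4\xi/t\ \text{ throughout it}.\tag{7}$$

As $4\xi/t\le4\kappa\le\eta$, statement (i) holds on $\Omega$.

*Long searches.* Fix $l\ge N'$ and put $M=\lceil\eta l/2\rceil$. Let $H_l$ be the event that there are at least $M$ search times after $l$, and that $z_t\notin B$ and $z_t+\eta\notin W$ from $l+1$ through the $M$-th of them. If $H_l$ fails, an interval $(l,m]$ as in (ii) contains fewer than $\eta l/2$ search times, and (5) gives the conclusion of (ii). It remains to show that $\mathbb P(H_l\cap\Omega)$ is exponentially small in $l$, since we can then sum over $l\ge N'$.

For a given player, let $\xi_1,\dots,\xi_M$ be the costs of her first $M$ spells starting after $l$. A spell that never occurs has cost zero. Put

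$$Y_j=\frac{4\xi_j}{\varepsilon}\,\mathbf 1\{\xi_j>\xi_0\}.$$

Choose $\lambda>0$ with $qe^{4\lambda/\varepsilon}<1$. By (6), we can choose the integer constant $\xi_0$ so that $e^{\lambda Y_j}$ has conditional expectation at most $e^{\lambda/16}$, given the history at the start of the $j$-th spell. Markov's inequality gives

$$\mathbb P\Big(\sum_{j\le M}Y_j>M/8\Big)\le e^{-\lambda M/16}.\tag{8}$$

Call a search time $t>l$ *ready* if $z_t\notin B$ and $z_t\ge v-4\xi_0/t$. On $H_l\cap\Omega$, any of the first $M$ search times that is not ready lies in a spell of cost greater than $\xi_0$, by (7). For each player, there are two kinds of such spells.

- A spell containing $l$ has length at most $4\kappa l/\varepsilon\le M/8$.
- A spell starting after $l$ starts with a fall in her average, and hence at a search time. The relevant spells are therefore among her first $M$, and their total length is at most $\sum_jY_j$.

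So on $H_l\cap\Omega$, outside the two exceptional events (8), at least $M/2$ of the first $M$ search times are ready.

At a ready time $\tau$, apply Lemma 9 with $d=4\xi_0$ and with $\theta$ the coordinatewise maximum of $v$ and $z_\tau$. Since $B$ is a lower set and $z_\tau\notin B$, the terminal point $\theta'\ge\theta$ is not in $B$. Hence $\theta'\in W$. We may assume that $N\ge D/\eta$. Thus, with conditional probability at least $p=|S|^{-D}$, play reaches a time $m$ with $z_m+\eta\in W$, no later than the $D$-th ready time after $\tau$ if there is one.

Apply this at the ready times numbered $1,D+1,2D+1,\dots$, which are stopping times. The outcome of each trial is determined by the start of the next. On $H_l$, every trial completed by the $M$-th search time fails. Therefore, for large $l$,

$$\mathbb P(H_l\cap\Omega)\le2e^{-\lambda M/16}+(1-p)^{M/(2D)-2}.\qquad\square$$

### 5.3 Proofs of Theorems 3 and 4 and Corollary 6

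Take $\eta=1/k$ and

$$W=\{\theta:\text{no }y\in F\text{ satisfies }y\gg\theta+10/k\}.$$

Since $z_m-z_l\le1$, every interval as in Proposition 10(ii) satisfies

$$m\le le^{2/\varepsilon}\quad\text{and}\quad z_m\ge z_l-\eta.\tag{9}$$

**Proof of Theorem 3.** By Proposition 8, we may take $B=\emptyset$. For large $n$, apply Proposition 10 conditionally on the history up to $N=\lfloor ne^{-4/\varepsilon}\rfloor$. Since $b\le1-\varepsilon$, we have $N'\le2Ne^{1/\varepsilon}<ne^{-2/\varepsilon}$.

On the event of the proposition, (9) shows that some $l\in(N',n]$ has $z_l+\eta\in W$. Applying (9) from the last such $l$ gives $z_n+2\eta\in W$. Together with (i), this yields $x_n\in PIR(\varepsilon+12/k)$. The almost sure statement follows from the Borel–Cantelli lemma. $\square$

**Proof of Theorem 4.** By Proposition 8, we may take $B=\{\theta:\theta\ll v+10/k\}$. The probability of the event in Proposition 10 tends to 1 as $N\to\infty$. So it suffices to prove the dichotomy on this event for $N\ge k$. Each step after time $N$ then changes each coordinate of $z_n$ by at most $\eta$.

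If $v+13/k\in W$, then (i) gives $z_n+14/k\in W$, so $x_n\in PIR(r)$ for all $n\ge N'$. Assume from now on that $v+13/k\notin W$. Then $\theta+3\eta\in W$ implies $\theta\notin B$.

Suppose that $z_l+\eta\in W$ for some $l\ge N'$. We show by induction that $z_m+2\eta\in W$ for all $m\ge l$. If this holds up to $m-1$, then $z_t+3\eta\in W$, and hence $z_t\notin B$, for all $t\in[l,m]$. Applying (9) from the last $t\le m$ with $z_t+\eta\in W$ completes the induction. With (i), we obtain the first alternative.

Otherwise, $z_l+\eta\notin W$ for all $l\ge N'$. By (9), each such $l$ is followed by a first time $m>l$ with $z_m\in B$, and $z_{m-1}\ge z_l-\eta$. Hence $z_l\le z_m+2\eta\ll v+12/k$. With (i), we obtain the second alternative. $\square$

**Proof of Corollary 6.** Call rounds $t_j+1,\dots,t_{j+1}$ *epoch $j$*. Take $t_j$ divisible by $(j-1)^2j^2$ for $j\ge2$. After the first block of epoch $j$, play follows $AT(j^2,1/j)$ started at time $N_j=t_j/j^2+1$.

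Let $C_j,c_j$ be constants for Proposition 10 with $k=j^2$, $\varepsilon=1/j$ and $\eta=1/j^2$, valid for all games with at most $j$ actions per player. Choose the schedule so that, for $j\ge2$,

$$N_j\ge j^2,\qquad C_je^{-c_jN_j}\le2^{-j},\qquad t_{j+1}/j^2\ge e^{4j}N_j.$$

Fix a game. For large $j$ we have $j^2\ge10/\sigma(G)$. By the Borel–Cantelli lemma, almost surely (i) and (ii) hold with $B=\emptyset$ in all late epochs. As in the proof of Theorem 3, the average $x$ at the end of such an epoch $j$ satisfies

$$x\in PIR(1/j+12/j^2),\qquad x\ge v-1/j-1/j^2.$$

In epoch $j+1$ we therefore have $b\le3/j^2$, so $N'/N_{j+1}=1+O(1/j)$. The average thus moves by $O(1/j)$ from the start of that epoch to time $N'$.

For a later time $n$ in the epoch, apply (9) from the last $t\in[N',n]$ with $z_t+\eta\in W$, or from $N'$ if there is none. Together with (i), this gives $x_n\in PIR(O(1/j))$. Within a block, the average moves by $O(1/j^2)$. So the average stays in $PIR(O(1/j))$ throughout the epoch, and compactness finishes the proof. $\square$

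### 5.4 Proof of Theorem 5

**Part (a).** The example is a low-stakes version of the game $\Gamma_2$ of [1], which derives from Hart and Mas-Colell [4]. We use payoffs in $[-\frac12,\frac12]$, since adding $\frac12$ does not affect play. Put

$$\gamma=\frac1{40k},\qquad h=\Big\lceil\frac k2\Big\rceil,\qquad\beta=\frac{(h-\frac12)\gamma}{k},\qquad\omega=\gamma-2\beta.$$

Then $0<\beta<\gamma$ and $0\le\omega\le1/160$. Let $\pi\in[\frac12,\frac34]$ be the probability of at least $h$ heads in $k$ fair coin tosses, and put

$$d_1=\frac{\pi/10+\omega+3\varepsilon}{1-\pi},\qquad d_2=\frac{(1-\pi)/10-\omega+3\varepsilon}{\pi}.$$

Both numbers lie in $[\frac1{40},\frac12]$. The game is

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | $\frac12,\ \frac12$ | $-d_1,\ \frac1{10}$ | $-d_1,\ \frac1{10}$ |
| **1** | $\frac1{10},\ -d_2$ | $\gamma-\beta,\ \beta-\gamma$ | $-\beta,\ \beta$ |
| **2** | $\frac1{10},\ -d_2$ | $-\beta,\ \beta$ | $\gamma-\beta,\ \beta-\gamma$ |

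Its only pennies subgame is $\{1,2\}\times\{1,2\}$, so $\sigma(G)=2\gamma=1/(20k)$.

*The loop.* Let $L$ be the set of profiles in which at least one block avoids action 0. If both blocks avoid 0 and they agree in $j$ positions, then $ku=(j-h+\frac12)\gamma\cdot(1,-1)$. If exactly one block avoids 0, its owner's total payoff is at least $\frac1{10}-(k-1)\gamma\ge\gamma$, and her opponent's total is at most $-\frac1{40}+(k-1)\gamma=-\gamma$.

So, with $\rho=\gamma/(2k)$, each profile in $L$ has a *winner* with payoff at least $\rho$ and a *loser* with payoff at most $-\rho$. The winner's block avoids 0.

Consider the Markov chain on $L$ in which the winner keeps her block and the loser redraws uniformly. The identity of the winner is itself a Markov chain. It passes from 1 to 2 with probability $(2/3)^k(1-\pi)$, and from 2 to 1 with probability $(2/3)^k\pi$. So player 1 wins with limiting frequency $\pi$.

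The expected next payoff is $\frac13(\frac1{10}+\omega,\,-d_2-\omega)$ when player 1 is the winner. It is $\frac13(\omega-d_1,\,\frac1{10}-\omega)$ otherwise. By the choice of $d_1,d_2$ and the strong law for bounded martingale differences, the average payoff of the chain tends almost surely to $(-\varepsilon,-\varepsilon)$, from every initial state.

Now allow each payoff to be perturbed by less than $\rho/4$, but continue to compute $u$, $x_n$ and $z_n$ from the table. At a profile in $L$, the loser is unsatisfied whenever $z_n\ge-\rho/2$, and the winner is satisfied whenever $z_n\le\rho/2$.

*Entering the loop.* Fix a possible path $w_1,w_2,\dots$ of the chain for which $\Sigma_j=\sum_{t\le j}(u(w_t)+\varepsilon)$ is $o(j)$. Choose $N\ge1$ with $\|\Sigma_j\|_\infty\le\rho(N+j)/2$ for all $j$. Consider the play that consists of $N$ all-zero profiles followed by this path. Along it,

$$(N+j)\,z_{N+j}=N(\tfrac12+\varepsilon)+\Sigma_j.$$

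Hence $z_n\ge-\rho/2$ at all times, and $z_n\to0$. Both players are unsatisfied up to time $N$, and the loser is unsatisfied at every later time. So every initial segment of this play has positive probability.

*Staying in the loop.* Take an initial segment whose length $n>N$ is so large that $\|z_n\|_\infty\le\rho/4$. By the strong law, we may also assume that the chain restarted at $s_n$ has, with probability at least $\frac12$, partial sums satisfying $\|\Sigma_j\|_\infty\le\rho(n+j)/4$ for all $j$.

Drive this chain and the actual play by the same draws. On the event just described, induction shows that they coincide forever and that $\|z_t\|_\infty\le\rho/2$ for all $t\ge n$. The true averages then stay below $\rho\le1/80$. The action profile $(0,0)$ gives both players more than $\frac12-\rho/4$, so the true averages are outside $PIR(2/5)$.

**Part (b).** Let the diagonal payoffs be $(1,0)$, $(0,1)$ and $(\frac25,\frac25)$, and let all other payoffs be $(0,0)$. There is no pennies subgame, and $v=0$. Write $k=2j+1$, and let both coordinates of $y$ equal

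$$\frac{j+2/5}{k}=\frac12-\frac1{10k}.$$

The point $y$ is the only payoff in $u(S)$ with $u\gg y-\frac1{5k}$. To see this, suppose that such a profile uses the diagonal cells $n_1,n_2,n_3$ times. Then $n_i+\frac25n_3>j+\frac15$ for $i=1,2$. Adding these inequalities gives $n_3<3$. The cases $n_3=0$ and $n_3=2$ need more than $k$ positions, and $n_3=1$ forces $n_1=n_2=j$.

In this game a player who is free to move can make both payoffs zero, after which both are free to move. So every terminal point lies in the upper set

$$W=\{\theta:\text{no }s\in S\text{ has }u(s)\gg\theta\}.$$

Take $N\ge1/\varepsilon$, and condition on the event, of positive probability, that the first $N$ profiles coincide and pay $y$. Then $z_N\in W$. Apply Proposition 10 with $B=\emptyset$ and $\eta=\varepsilon$. Here $b=0$, so $z_n$ moves by at most $2\varepsilon$ between $N$ and $N'$. By (ii), with probability tending to 1 as $N\to\infty$, we have $z_n+3\varepsilon\in W$ for all $n\ge N$. In particular,

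$$\min_i\,(y^i-x_n^i)\le4\varepsilon\qquad(n\ge N).\tag{10}$$

Let $J_n$ count the search times in $[N,n)$. Let $R_n^i$ be the sum of $y^i-u^i(s_{t+1})$ over these times $t$. After a search time, each position is on the diagonal with probability $\frac13$. So each term has conditional mean at least $\frac25-\frac13=\frac1{15}$, and it lies in $[-1,\frac12]$. Azuma's inequality and a union bound over the number of terms show that, with probability tending to 1 as $N\to\infty$,

$$J_n/16-\varepsilon N\le R_n^i\le J_n/2\qquad(n\ge N,\ i=1,2).\tag{11}$$

Fix $N$ for which (10) and (11) hold together with positive probability. On this event we show by induction that $z_n\ge y-\frac1{5k}$ for all $n\ge N$.

If this holds at all times in $[N,n)$, then each of these times that is not a search time pays $y$, and its profile is repeated. Hence $n(y^i-x_n^i)=R_n^i$. Now (10) and (11) give $J_n\le80\varepsilon n$, and therefore

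$$-\varepsilon\le y^i-x_n^i\le40\varepsilon\le\frac1{5k}\qquad(i=1,2).$$

This completes the induction. It also shows that

$$x_n+\varepsilon+\frac1{20k}\le y+2\varepsilon+\frac1{20k}\ll\Big(\frac12,\frac12\Big).$$

Since $(\frac12,\frac12)\in F$, we conclude that $x_n\notin PIR(\varepsilon+\frac1{20k})$. The same holds for $n<N$, where $x_n=y$. $\square$

## References

[1] Arieli, I. and Babichenko, Y. (2011) "Average Testing and the Efficient Boundary." Version of March 31, 2011, whose numbering we use. Published as "Average Testing and Pareto Efficiency," *Journal of Economic Theory* 147 (2012), 2376–2398.

[2] Chasparis, G.C., Arapostathis, A. and Shamma, J.S. (2013) "Aspiration Learning in Coordination Games." *SIAM Journal on Control and Optimization* 51, 465–490.

[3] Cho, I.-K. and Matsui, A. (2005) "Learning Aspiration in Repeated Games." *Journal of Economic Theory* 124, 171–201.

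[4] Hart, S. and Mas-Colell, A. (2006) "Stochastic Uncoupled Dynamics and Nash Equilibrium." *Games and Economic Behavior* 57, 286–303.

[5] Karandikar, R., Mookherjee, D., Ray, D. and Vega-Redondo, F. (1998) "Evolving Aspirations and Cooperation." *Journal of Economic Theory* 80, 292–331.

[6] Kiremitci, S.T., Donmez, A.S. and Sayin, M.O. (2025) "Achieving Pareto Optimality in Games via Single-bit Feedback." arXiv:2509.25921.

[7] Marden, J.R., Young, H.P. and Pao, L.Y. (2014) "Achieving Pareto Optimality through Distributed Learning." *SIAM Journal on Control and Optimization* 52, 2753–2770.

[8] Menon, A. and Baras, J.S. (2013) "Convergence Guarantees for a Decentralized Algorithm Achieving Pareto Optimality." *Proceedings of the American Control Conference*, 1935–1940.

[9] Menon, A. and Baras, J.S. (2013) "A Distributed Learning Algorithm with Bit-valued Communications for Multi-agent Welfare Optimization." *Proceedings of the 52nd IEEE Conference on Decision and Control*, 2406–2411.

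[10] Pradelski, B.S.R. and Young, H.P. (2012) "Learning Efficient Nash Equilibria in Distributed Systems." *Games and Economic Behavior* 75, 882–897.

[11] Ramakrishnan, S. and Ramaiyan, V. (2018) "Completely Uncoupled Algorithms for Network Utility Maximization." arXiv:1809.05716.
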